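# Normal and Non-normal Limits of the Deconvolution Kernel Density Estimator under Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution kernel density estimator for right censored data, with either the true inverse censoring weights or Kaplan–Meier weights, and with ordinary smooth or supersmooth errors. Under a light censoring condition both versions are asymptotically normal with the same variance. Without such a condition normality can fail, contrary to published theorems. For smooth band-limited kernels, under regularity conditions on the errors and the right tails that allow weights of infinite variance, we show that the studentized estimator behaves like a sum with random signs. This gives a necessary and sufficient condition for its normality. It also gives a confidence interval for the smoothed density which, after an arbitrarily small widening, is asymptotically valid with or without normality. Under further conditions on the tails and the bandwidth, we locate the threshold for normality and find both limit laws beyond it.

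**Keywords** Deconvolution · Censored data · Kaplan–Meier weights · Stable law · Wild bootstrap

## 1 Introduction

Suppose that a lifetime $Z$ is recorded with an independent error $E$ of known density, so that

$$X=Z+E. \tag{1}$$

Suppose also that $X$ is right censored by an independent variable $C$ with distribution function $G$. We wish to estimate the density $f_Z$ at a point $z$ from the independent pairs

$$W_j=\min(X_j,C_j),\qquad \delta_j=I(X_j\le C_j),\qquad j=1,\dots,n. \tag{2}$$

Such data arise for durations of breastfeeding (Chakrabarty [5]) and of pregnancy (Comte et al. [6]).

For uncensored data, Fan [8] proved that the kernel estimator of Stefanski and Carroll [15] is asymptotically normal, and van Es and Uh [17] found its asymptotic variance for symmetric stable errors of index above $1/3$. Zhu et al. [21] introduced inverse censoring weights. Their Theorems 3.1 and 3.2 assert normality when $G$ is known, with no restriction on $G$. However, their proof sets $G(W_j)=0$ whenever $\delta_j=1$ (just before their (25)), which removes the weights from the calculation. Their variance formula and the centering in their corollaries are therefore incorrect in general. Section 4 shows that normality itself can fail under their hypotheses.

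The same estimator is studied under strong mixing in [20], and its mean squared error in [10]. Xiong et al. [19] treat a different model, in which noise is added after censoring. The central limit theorems of Stute [16] and Akritas [1] for Kaplan–Meier integrals concern a fixed integrand of finite asymptotic variance, so they do not apply here.

Our first objective is a correct normal limit under light censoring that also covers unknown $G$ (Theorem 3.1). Our main objective is to remove the light censoring condition, for band-limited kernels and regular errors and tails (Assumptions 3.4 and 3.5). The deconvolution kernel then oscillates with period $2\pi h$, where $h$ is the bandwidth, and this gives the heavily weighted observations nearly independent random signs. From this we obtain a necessary and sufficient condition for normality (Theorem 3.2) and a confidence interval that does not need normality (Corollary 3.1). Under further tail conditions we obtain an explicit threshold and the non-normal limit laws (Theorem 3.3).

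Several ideas come from earlier work. The expansion of the kernel at its cut-off frequency and the uniformity of its phase appear in [17] for uncensored data. Random signs were used for symmetric samples by Efron [7] and Cavaliere et al. [4], and under approximate symmetry by Canay et al. [3]. In our model no symmetry of the data is assumed. Stable limits for inverse probability weighting were obtained in another setting by Ma and Wang [12], and the extremes of censored samples were studied by Maller and Resnick [13].

Section 2 defines the estimators, Sect. 3 contains the theorems and proofs, and Sect. 4 gives examples.

## 2 Non-parametric Estimators

Let $f$ and $F$ be the density and distribution function of $X$, and put

$$S=1-F,\quad \bar G(x)=P(C\ge x),\quad \bar H=S\bar G,\quad g=f\bar G,\quad \bar H_1(x)=\int_x^\infty g .$$

Ratios with denominator $\bar G$ are set to zero where $\bar G=0$. Write $\varphi$ for Fourier transforms and $q=1/\varphi_{f_E}$. For a kernel $K$ and a bandwidth $h=h_n$, define

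$$L(x)=\frac1{2\pi}\int e^{it(x-z)}\varphi_K(ht)\,q(t)\,dt. \tag{3}$$

Let $Y(x)=\#\{j:W_j\ge x\}$, and let $\hat S$ be the Kaplan–Meier estimator of $S$. Both estimators have the form $\hat f_Z(z)=n^{-1}\sum_jU_j$, with

$$U_j^{\rm IP}=\frac{\delta_jL(W_j)}{\bar G(W_j)},\qquad U_j^{\rm KM}=\frac{n\hat S(W_j-)}{Y(W_j)}\,\delta_jL(W_j). \tag{4}$$

The first is the estimator of [21]. The second is that of [5], and it results from the first when $G$ is replaced by its Kaplan–Meier estimator (Satten and Datta [14]). A statement without a superscript refers to either estimator.

We center both at

$$\theta_n=\mathbb E\hat f_Z^{\rm IP}(z)=\int_{\{\bar G>0\}}L\,dF.$$

If $\bar G(X)>0$ almost surely, this is the smoothed density $h^{-1}\mathbb EK((z-Z)/h)$. With $\|U\|^2=\sum_jU_j^2$ and $0/0=0$, put

$$T_n=\frac{n(\hat f_Z(z)-\theta_n)}{\|U\|},\qquad v_j=\frac{U_j}{\|U\|},\qquad T_n^*=\sum_{j=1}^n\xi_j^*v_j, \tag{5}$$

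where the $\xi_j^*$ are independent fair signs, independent of the data. The studentization in $T_n$ is the one used in [8] and [21].

## 3 Main Theorems

After a translation we take $z=0$. Throughout we assume that $h\to0$, that $nh\to\infty$, that $f$ is bounded, and that $f$ and $\bar G$ are continuous and positive at $0$. Fix $r_0>0$ such that $\bar H(r_0)>0$ and $f$ is bounded away from zero on $[-r_0,r_0]$. Put

$$\sigma_n^2=\int_{-r_0}^{r_0}L^2(x)\,dx.$$

The symbol $\lesssim$ denotes an inequality up to a constant factor, for large $n$.

**Assumption 3.1** The function $\varphi_{f_E}$ has no zeros, and one of the following holds as $t\to\infty$.

(i) Ordinary smooth case: $t^\beta\varphi_{f_E}(t)\to c\ne0$, with $\beta\ge0$.

(ii) Supersmooth case: $|\varphi_{f_E}(t)|\asymp t^{\beta_0}\exp(-t^\beta/\gamma)$ with $\beta,\gamma>0$, and $\varphi_{f_E}(t)/|\varphi_{f_E}(t)|$ converges.

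**Assumption 3.2** The function $\varphi_K$ is real, even, bounded and continuous at $0$, with $\varphi_K(0)=1$. In the ordinary smooth case, $|t|^\beta\varphi_K(t)$ is integrable and square integrable. In the supersmooth case, $\varphi_K$ vanishes outside $[-1,1]$ and is positive on $(1-\psi,1)$ for some $\psi\in(0,1)$.

The conditions on the error and the kernel in [21] imply these two assumptions.

### 3.1 Case I: Light Censoring

**Assumption 3.3** In the ordinary smooth case, $f/\bar G$ is bounded. In the supersmooth case,

$$\inf_{y:\ \bar H(y)>0}\ \sum_{m\ge0}\ \sup_{y+m<x\le y+m+1}\frac{f(x)}{\bar G(x)}=0 .$$

Both conditions hold if $\bar H>0$ everywhere and $f/\bar G$ eventually lies below a nonincreasing integrable function. They also hold if follow-up ends at a point $y$ with $\bar H(y)>0$.

**Theorem 3.1** *Under Assumptions 3.1–3.3, both estimators satisfy*

$$\frac{\hat f_Z(0)-\theta_n}{\sqrt{\operatorname{Var}\hat f^{\rm IP}_Z(0)}}\xrightarrow{d}N(0,1),\qquad T_n\xrightarrow{d}N(0,1).$$

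*In the ordinary smooth case,*

$$\operatorname{Var}\hat f^{\rm IP}_Z(0)\sim\frac{f(0)}{\bar G(0)}\,\frac{\int|t|^{2\beta}\varphi_K^2(t)\,dt}{2\pi|c|^2\,nh^{2\beta+1}}. \tag{6}$$

We need two lemmas. The first compares the two sets of weights by the martingale method of Gill [9], and it holds for every $G$. Put $W^*=\max_jW_j$, $A=\hat S/S$ and $\rho(x)=n\hat S(x-)\bar G(x)/Y(x)$, so that $U_j^{\rm KM}=\rho(W_j)U_j^{\rm IP}$. For deterministic functions $w=w_n$ that vanish on $\{\bar G=0\}$ and have $\|w\|_*^2=\int w^2dF/\bar G<\infty$, define

$$\Delta(w)=\sum_j\{\rho(W_j)-1\}\frac{\delta_jw(W_j)}{\bar G(W_j)},\qquad Q(u)=\int_u^\infty w\,dF,\qquad J(w)=\int Q^2\,d(1/\bar H).$$

The last integral is over $\{u:\bar H(u+)>0\}$.

**Lemma 3.1** *Let $n\bar H(t_n)\to\infty$.*

*(i) We have $\sup_{x\le W^*}|\ln\rho(x)|=O_p(1)$, $\sup_{x\le t_n}|\rho(x)-1|=o_p(1)$ and $A(t_n)=1+o_p(1)$.*

*(ii) We have $\Delta(w)=O_p(\sqrt n\|w\|_*)$.*

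*(iii) If $w=0$ on $(t_n,\infty)$, then $\Delta(w)=o_p(\sqrt n\|w\|_*)+O_p(\sqrt{nJ(w)})$.*

**Proof of Lemma 3.1** Put $A_0=Y/(n\bar H)$, so that $\rho(x)=A(x-)/A_0(x)$. Wellner's ratio theorems for the empirical distribution function [18] give

$$\sup_{x\le W^*}|\ln A_0(x)|=O_p(1),\qquad \sup_{x\le t_n}|A_0(x)-1|=o_p(1).$$

Let $N$ count the uncensored observations, let $dM=dN-Y\,dF/S$ be the associated martingale, and put $M_0=\int I(Y>0)\,dM/Y$. The values of $Y$ at the uncensored times are distinct. Hence the quadratic variation satisfies $[M_0](x)\le2/\max(Y(x),1)$. Since $|\ln(1-y)+y|\le y^2$ for $0\le y\le1/2$,

$$|\ln A(x-)+M_0(x-)|\le[M_0](x),\qquad x\le W^*.$$

By Doob's inequality, the two statements about $A_0$ also hold for $A(x-)$. This proves (i).

For the other parts put $A^*(x)=A(\min(x,W^*))$, which satisfies $dA^*=-A(x-)\,dM_0$. By Fubini's theorem,

$$\Delta(w)=\int(\rho-1)\frac w{\bar G}\,dM+n\int Q\,dA^*-n\int(A_0-1)w\,dF-nA(W^*)Q(W^*). \tag{7}$$

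The first term has predictable variation $n\int_{x\le W^*}(\rho-1)^2A_0w^2dF/\bar G$. By Lenglart's inequality it is $O_p(\sqrt n\|w\|_*)$, and it is $o_p(\sqrt n\|w\|_*)$ in case (iii).

The second term has predictable variation $O_p(nJ(w))$, because $dF/(S\bar H)\le d(1/\bar H)$. The third has mean zero and variance $nJ(w)$, because $n\operatorname{Cov}(A_0(x),A_0(y))=1/\bar H(\min(x,y))-1$.

The fourth term vanishes with probability tending to one in case (iii). In general it is $O_p(\sqrt n\|w\|_*)$, since $Q^2(u)\le\|w\|_*^2\bar H(u+)$ and $n\bar H(W^*+)=O_p(1)$.

It remains to prove the Hardy inequality $J(w)\le4\|w\|_*^2$. By the Cauchy–Schwarz inequality,

$$Q^2(u)\le2\bar H(u+)^{1/2}\int_u^\infty w^2\bar H^{1/2}\,dF/\bar G .$$

Integrate this and use $\int_{u<x}\bar H(u+)^{1/2}d(1/\bar H)(u)\le2\bar H(x)^{-1/2}$. $\square$

**Lemma 3.2** *Under Assumptions 3.1 and 3.2,*

$$\sup_xL^2(x)\lesssim\sigma_n^2/h,\qquad \sup_y\int_y^{y+1}L^2(x)\,dx\lesssim\sigma_n^2, \tag{8}$$

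*and for each fixed $y\ge r_0$,*

$$\sup_{u\le y}\Big(\int_u^yL\,dF\Big)^2=o\Big(\int_{-\infty}^yL^2\,dF\Big). \tag{9}$$

*In the ordinary smooth case, $\int_{|x|>\varepsilon}L^2dx=o(\sigma_n^2)$ for each $\varepsilon>0$, and*

$$h^{2\beta+1}\sigma_n^2\to(2\pi|c|^2)^{-1}\int|t|^{2\beta}\varphi_K^2(t)\,dt.$$

**Proof of Lemma 3.2** In the ordinary smooth case $|h^\beta q(t/h)|\lesssim1+|t|^\beta$, so $\varphi_K(t)h^\beta q(t/h)$ converges in mean and in mean square. Therefore $h^{\beta+1}L(h\,\cdot)$ is uniformly bounded and, by Plancherel's theorem, converges in mean square. This gives (8) and the last two assertions. Splitting at $|x|=\varepsilon$ and applying the Cauchy–Schwarz inequality to each part gives $\int|L|\,dF=o(\sigma_n)$, and hence (9).

In the supersmooth case we use Wiener's device of a window with nonnegative Fourier transform. Let $\omega(t)=\varphi_K(ht)q(t)/\pi$ on $((1-\psi)/h,1/h)$, and $\omega=0$ elsewhere. Put $m=\int|\omega|$ and $L_1(x)=\int e^{itx}\omega(t)\,dt$. Then

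$$\sup|L-\operatorname{Re}L_1|\le\exp\frac{(1-\psi)^\beta+o(1)}{\gamma h^\beta},\qquad m\ge\exp\frac{(1-\psi/2)^\beta+o(1)}{\gamma h^\beta}.$$

Hence $L=\operatorname{Re}L_1+o(hm)$ uniformly.

Let $k(x)=(1-|x|/r_0)_+$. Its transform $\varphi_k$ is nonnegative, is positive near $0$, and is $O(t^{-2})$. Put

$$\Lambda=\iint|\omega(t)\omega(s)|\,\varphi_k(t-s)\,dt\,ds.$$

Cutting the support of $\omega$ into $O(1/h)$ short intervals and using the Cauchy–Schwarz inequality gives $\Lambda\gtrsim hm^2$. For every $y$ we have $\int|L_1(x)|^2k(x-y)\,dx\le\Lambda$. At $y=0$ this integral equals $(1+o(1))\Lambda$, because the argument of $\omega$ is asymptotically constant. Also $|\int L_1^2k|\lesssim h^2m^2=o(\Lambda)$. Thus $\sigma_n^2\ge\int L^2k\sim\Lambda/2$, and (8) follows.

Finally, $L_1$ has a primitive that is $O(hm)$, and $f$ is continuously differentiable by Fourier inversion. Integration by parts gives $\int_u^yL\,dF=O(hm)=o(\sigma_n)$ uniformly in $-y'\le u\le y$, for each fixed $y'$. The range below $-y'$ contributes at most $\{F(-y')\int_{-\infty}^yL^2dF\}^{1/2}$. Letting $y'\to\infty$ proves (9). $\square$

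**Proof of Theorem 3.1** Put $s_n^2=\mathbb E(U_1^{\rm IP})^2=\int L^2dF/\bar G$. This is finite, and $s_n\gtrsim\sigma_n$. By Assumption 3.3 and Lemma 3.2, for each $\varepsilon>0$ there is $y\ge r_0$ with $\bar H(y)>0$ such that $\int_{x>y}L^2dF/\bar G\le\varepsilon s_n^2$ for large $n$. Using (8), (9) and $nh\to\infty$, a diagonal argument gives points $y_n$ such that $n\bar H(y_n)\to\infty$ and

$$\int_{x>y_n}\frac{L^2dF}{\bar G}=o(s_n^2),\qquad \frac{\sup|L|}{\bar G(y_n)}=o(\sqrt ns_n),\qquad \frac{\sup_{u\le y_n}(\int_u^{y_n}L\,dF)^2}{\bar H(y_n)}=o(s_n^2).$$

These relations give $\theta_n=o(s_n)$ and Lindeberg's condition for the $U_j^{\rm IP}$. Consequently $\|U^{\rm IP}\|^2/(ns_n^2)\to1$ in probability, and both limits hold for the IP estimator.

Apply Lemma 3.1(iii) to $LI(x\le y_n)$ and Lemma 3.1(ii) to $LI(x>y_n,\bar G>0)$. This yields $\sum_j(U_j^{\rm KM}-U_j^{\rm IP})=o_p(\sqrt ns_n)$. Lemma 3.1(i) gives $\|U^{\rm KM}\|/\|U^{\rm IP}\|\to1$ in probability, so both limits hold for the KM estimator. Formula (6) follows from the last two assertions of Lemma 3.2, since $f/\bar G$ is bounded and continuous at $0$. $\square$

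### 3.2 Case II: Possibly Heavy Censoring

We now drop Assumption 3.3 and impose regularity conditions instead.

**Assumption 3.4** For an integer $\alpha\ge0$, the function $\varphi_K$ vanishes outside $[-1,1]$, and its restriction to $[-1,1]$ is of class $C^{\alpha+2}$ with a zero of exact order $\alpha$ at $1$. The function $q$ is of class $C^{\alpha+2}$ on $\mathbb R$. For $0\le j\le\alpha+2$, as $t\to\infty$:

(i) in the ordinary smooth case, $\int_{-t}^t|q^{(j)}|=O(t^{\beta+1-j})$;

(ii) in the supersmooth case, $q^{(j)}(t)/q(t)\sim(\beta t^{\beta-1}/\gamma)^j$.

This covers the sinc kernel ($\alpha=0$) and $\varphi_K(t)=(1-t^2)_+^\alpha$. It covers normal, logistic and double exponential errors, and gamma errors of integer shape.

**Assumption 3.5** On some half-line $[x_0,\infty)$, the functions $f$ and $\bar G$ are positive and continuously differentiable, and $f$ is nonincreasing. The function $\mu=-g'/g$ satisfies $\liminf_{x\to\infty}x\mu(x)>1$. With $u_n$ defined by $\bar H_1(u_n)=n^{-2}$,

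$$\eta_n:=h\Big(1+\sup_{x_0\le x\le u_n+2}\mu(x)\Big)\to0. \tag{10}$$

Condition (10) says that, in the range of the sample, $g$ changes little over one period of the kernel. It is automatic when $\mu$ is bounded, as for exponential, gamma, lognormal and Pareto tails. If $f'/f$ is bounded and $C$ is Weibull with shape $\nu$, it holds when $h(\ln n)^{1-1/\nu}\to0$. Nothing is assumed about the size of $\bar G$ relative to $S$, so the variance of $\hat f_Z^{\rm IP}(0)$ may be infinite.

**Theorem 3.2** *Under Assumptions 3.1, 3.2, 3.4 and 3.5, the following hold for each estimator.*

*(i) There are $\sigma$-fields $\mathcal G_n$ and $\mathcal G_n$-measurable variables $B_n>0$ such that $\|U\|/B_n\xrightarrow{P}1$ and, for every real $s$,*

$$\mathbb E\big(e^{isT_n}\mid\mathcal G_n\big)-\prod_{j=1}^n\cos(sv_j)\xrightarrow{P}0. \tag{11}$$

*(ii) We have $T_n\xrightarrow{d}N(0,1)$ if and only if $\max_j|v_j|\xrightarrow{P}0$. This condition holds for one estimator if and only if it holds for the other.*

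The product in (11) is the characteristic function of $T_n^*$ given the data.

The proof needs an expansion of $L$ with small relative error on a whole half-line. Let $\ell=0$ in the ordinary smooth case and $\ell=\beta h^{1-\beta}/\gamma$ in the supersmooth case. Put

$$\kappa_n=\pi^{-1}(-h)^\alpha\varphi_K^{(\alpha)}(1)\,q(1/h),\qquad \bar L(x)=|\kappa_n|\,|\ell+ix|^{-\alpha-1}.$$

**Lemma 3.3** *Under Assumptions 3.1, 3.2 and 3.4, for each $x_0>0$ and uniformly in $x_0\le x<y$,*

$$L(x)=\operatorname{Re}\frac{\kappa_ne^{ix/h}}{(\ell+ix)^{\alpha+1}}+o(\bar L(x)),\qquad \Big|\int_x^yL(u)\,du\Big|\lesssim h\bar L(x). \tag{12}$$

**Proof of Lemma 3.3** In the ordinary smooth case $|\kappa_n|\asymp h^{\alpha-\beta}$, and

$$|q'(t)|\le t^{-1}\int_0^t|q'|+\int_0^t|q''|\lesssim t^{\beta-1}.$$

Integrate (3) by parts $\alpha+2$ times. The first nonzero boundary terms give the leading term of (12). The next boundary terms and the remaining integral are $O(h^{\alpha+1-\beta}x^{-\alpha-2})=O(h\bar L(x)/x)$. This remainder integrates to $O(h\bar L(x))$. So does the leading term, after one integration by parts.

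In the supersmooth case, take a smooth even function $\chi$ that equals $1$ on $[-1/3,1/3]$ and vanishes outside $[-2/3,2/3]$. On $|t|\le2/(3h)$, the function $q$ and its first $\alpha+2$ derivatives are smaller than $|q(1/h)|$ times any power of $h$. After $\alpha+2$ integrations by parts, the contribution of $\chi\varphi_K$ to $L(x)$ is therefore $o(h\bar L(x)/x)$.

Let $\phi=(1-\chi)\varphi_K$ on $[0,1]$, and $\phi=0$ on $(-\infty,0)$. With $t=1/h-y/\ell$, the rest of $L(x)$ is the real part of

$$\frac{\kappa_ne^{ix/h}}{\ell^{\alpha+1}}\int_0^\infty e^{-iyx/\ell}w_n(y)\,dy,\qquad w_n(y)=\frac{\ell^\alpha}{\pi\kappa_n}\,\phi\Big(1-\frac{hy}\ell\Big)\,q\Big(\frac1h-\frac y\ell\Big).$$

We have $h/\ell\to0$. On $[1/(3h),1/h]$ we also have $\operatorname{Re}(q'/q)\gtrsim\ell$ and $|q^{(j)}/q|\lesssim\ell^j$. By Leibniz's rule and Assumption 3.4(ii), $w_n$ and its first $\alpha+1$ derivatives converge pointwise to those of $w(y)=y^\alpha e^{-y}/\alpha!$. They are dominated by a multiple of $(1+y)^\alpha e^{-c'y}$ for some $c'>0$, so they also converge in mean.

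The derivatives of $w_n$ and $w$ at $0$ agree up to order $\alpha$. Integrating by parts zero times and $\alpha+1$ times gives, uniformly in $s$,

$$\int_0^\infty e^{-isy}(w_n-w)(y)\,dy=o\big((1+|s|)^{-\alpha-1}\big).$$

Since $\int_0^\infty e^{-isy}w(y)\,dy=(1+is)^{-\alpha-1}$, the expansion follows. Replacing $\phi(s)$ by $h\phi(s)/(is)$ produces a primitive of this part of $L$, and the same argument bounds that primitive by $O(h\bar L(x))$. $\square$

**Proof of Theorem 3.2** Enlarge $x_0$ so that $x_0\ge r_0$ and $x\mu(x)\ge1+\varepsilon_0>1$ on $[x_0,\infty)$. On this half-line $\bar H_1(2x)\le2^{-\varepsilon_0}\bar H_1(x)$. On $[x_0,u_n+1]$,

$$0\le-f'/f,\ \ -\bar G'/\bar G,\ \ f/S,\ \ g/\bar H_1\ \le\ \eta_n/h. \tag{13}$$

For the last two ratios, integrate over $[x,x+1]$ and use $(1-e^{-y})/y\ge1/(1+y)$.

Choose $\zeta_n\to0$ with $\zeta_n\ge\eta_n$ such that the remainder in (12) is at most $\zeta_n\bar L(x)$. Let $I\subset[x_0,u_n+1]$ be an interval of length at least $2\pi h$, and let $w=g$ or $w=\bar L^2f/\bar G$. Then

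$$\int_{I\cap\{|L|\le s\bar L\}}w\ \lesssim\ (s+\zeta_n)\int_Iw,\qquad 0<s<1. \tag{14}$$

To see this, cut $I$ into pieces of length between $2\pi h$ and $4\pi h$. On each piece $w$ is constant up to a factor $1+O(\zeta_n)$, and $L/\bar L$ is within $O(\zeta_n)$ of a cosine of period $2\pi h$.

Choose $k=k_n\to\infty$ with $k^3\zeta_n\to0$, and define $t=t_n$ by $n\bar H_1(t)=k$. Then $t\to\infty$, $t<u_n$ and $n\bar H(t)\ge k$. Put

$$\mathcal J=\{j:W_j>t,\ \delta_j=1\},\quad V=n\int_{-\infty}^t\frac{L^2dF}{\bar G},\quad m=\max_{[x_0,t]}\frac{\bar L}{\bar G},\quad b^2=V+km^2 .$$

We have $V\gtrsim n\sigma_n^2$. By (14) with a small fixed $s$,

$$V\gtrsim n\int_{x_0}^t\bar L^2dF/\bar G\gtrsim n\bar L^2(x_0). \tag{15}$$

*Step 1: the size of $\|U\|$.* When $W_j\le t$, we have $|U_j^{\rm IP}|\lesssim\sigma_nh^{-1/2}+m=o(b)$. Chebyshev's inequality and Lemma 3.1(i) give, for both estimators,

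$$\max_{W_j\le t}|U_j|=o_p(b),\qquad \sum_{W_j\le t}U_j^2=V+o_p(b^2). \tag{16}$$

Let $m$ be attained at $x^*$, and put $I=[x^*,\min(2x^*,u_n)]$. On $I$ we have $\bar L/\bar G\ge2^{-\alpha-1}m$. Also $\int_Ig\gtrsim\bar H_1(x^*)\ge k/n$, and then (13) shows that $I$ has length $\gtrsim h/\eta_n$. By (14), with probability tending to one, at least a constant multiple of $k$ observations satisfy $|U_j^{\rm IP}|\gtrsim m$. Together with (16) and Lemma 3.1(i), this gives

$$b/\|U\|=O_p(1). \tag{17}$$

*Step 2: the centering and the weights below $t$.* Since $f$ is nonincreasing, (12) and the second mean value theorem give

$$\Big|\int_x^yL\,dF\Big|\lesssim h\bar L(x)f(x),\qquad x_0\le x<y\le\infty. \tag{18}$$

In particular,

$$n\Big|\int_t^\infty L\,dF\Big|\lesssim nhm\,g(t)\le mk\eta_n=o(b).$$

Let $Q(u)=\int_u^tL\,dF$. By (13), (15) and (18),

$$n\int_{x_0}^tQ^2\,d(1/\bar H)\lesssim n\int_{x_0}^t\frac{\bar L^2f}{\bar G}\,h^2\,\frac fS\Big(\frac fS-\frac{\bar G'}{\bar G}\Big)dx\lesssim\eta_n^2V.$$

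By (9), (15) and (18), $n\sup_{u\le x_0}Q^2(u)=o(V)$. Hence Lemma 3.1(iii) gives $\Delta(LI(x\le t))=o_p(b)$. For both estimators, therefore,

$$n(\hat f_Z(0)-\theta_n)=\Xi+\sum_{j\in\mathcal J}U_j+o_p(b),\qquad \Xi=\sum_{W_j\le t}U_j^{\rm IP}-nQ(-\infty). \tag{19}$$

*Step 3: random signs above $t$.* Divide $(t,\infty)$ into consecutive cells of length $2\pi h$. For $j\in\mathcal J$, put $(W_j^\circ,\xi_j)=(W_j,1)$ if $W_j$ lies in the left half of its cell, and $(W_j^\circ,\xi_j)=(W_j-\pi h,-1)$ otherwise.

Let $\mathcal G_n$ be generated by the set $\{j:W_j>t\}$, the set $\mathcal J$, the censored values above $t$, and the $W_j^\circ$ for $j\in\mathcal J$. Given $\mathcal G_n$, the observations at most $t$ are i.i.d. with the law of $(W,\delta)$ given $W\le t$. The signs $\xi_j$ are conditionally independent of these observations and of each other, and

$$P(\xi_j=1\mid\mathcal G_n)=\frac{g(W_j^\circ)}{g(W_j^\circ)+g(W_j^\circ+\pi h)}=\frac12+O(\eta_n)\quad\text{if }W_j^\circ\le u_n. \tag{20}$$

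Let $Y_j^\circ$ be one plus the number of observations to the right of the cell of $W_j$. This count is $\mathcal G_n$-measurable. With probability tending to one, the following all hold:

(a) $|\mathcal J|\le2k$, and $W_j\le u_n$ for all $j\in\mathcal J$;

(b) $|L(W_j)|\ge k^{-2}\bar L(W_j)$ for all $j\in\mathcal J$;

(c) no cell contains two uncensored observations;

(d) $Y_j^\circ\le Y(W_j)\le(1+k^{-2})Y_j^\circ$ for all $j\in\mathcal J$.

Statement (a) follows from the definitions of $t$ and $u_n$. By (14), the expected number of violations of (b) in $(t,u_n]$ is $O(k^{-1}+k\zeta_n)$. The expected number of pairs violating (c) is at most $2\pi h\,n^2g(t)\bar H_1(t)\le2\pi k^2\eta_n$.

For (d), condition on $j\in\mathcal J$ and on $W_j=x\le u_n$. Let $Y_j'$ count the other observations in the cell of $x$, so that $Y_j^\circ\le Y(W_j)\le Y_j^\circ+Y_j'$. Let $\pi_1$ and $\pi_2$ be the probabilities that $W$ falls in this cell and to its right. By (13),

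$$\mathbb E\frac{Y_j'}{Y_j^\circ}=(n-1)\pi_1\,\mathbb E\frac1{1+\operatorname{Bin}(n-2,\pi_2)}\le\frac{\pi_1}{\pi_2}\lesssim\eta_n .$$

By Markov's inequality, the expected number of violations of (d) in $(t,u_n]$ is $O(k^3\eta_n)\to0$.

Now define the $\mathcal G_n$-measurable variables

$$U_j^{\circ,\rm IP}=\frac{L(W_j^\circ)}{\bar G(W_j^\circ)},\qquad U_j^{\circ,\rm KM}=\frac{nS(t)L(W_j^\circ)}{Y_j^\circ}\prod_{i\in\mathcal J:\,W_i^\circ<W_j^\circ}\Big(1-\frac1{Y_i^\circ}\Big).$$

By (12) and (b), $L(W_j)=\xi_jL(W_j^\circ)\{1+O(k^2\zeta_n)\}$. By (13), $\bar G(W_j)/\bar G(W_j^\circ)=1+O(\eta_n)$. By (c), the $W_j^\circ$ have the same order as the $W_j$, and each $Y_i^\circ$ in the product is at least $2$. By (d), replacing $Y_i^\circ$ with $Y(W_i)$ changes each of the at most $2k$ factors by a relative amount $O(k^{-2})$. Hence, uniformly in $j\in\mathcal J$,

$$U_j=A_n\,\xi_jU_j^\circ\,\{1+O(1/k)\}, \tag{21}$$

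where $A_n=1$ for the IP estimator and $A_n=A(t)=1+o_p(1)$ for the KM estimator.

*Step 4: conclusion.* Put $B_n^2=V+\sum_{\mathcal J}(U_j^\circ)^2$. By (16), (17) and (21), $\|U\|/B_n\to1$ in probability and $b/B_n=O_p(1)$.

By (20) and (a), the conditional law of the signs is, with probability tending to one, within $O(k\eta_n)$ in total variation of the law of fair signs. In particular $\sum_{\mathcal J}\xi_jU_j^\circ=O_p(B_n)$. Also $k^{-1}\sum_{\mathcal J}|U_j^\circ|\le(2/k)^{1/2}B_n$ on (a). So (19) and (21) give

$$T_n=\Big(\Xi+\sum_{j\in\mathcal J}\xi_jU_j^\circ\Big)\Big/B_n+o_p(1).$$

Given $\mathcal G_n$, the variable $\Xi$ is a constant plus a sum of i.i.d. terms bounded by $o(b)$. Since $nQ^2(-\infty)=o(V)$, its conditional variance is $V+o_p(b^2)$, and its conditional mean is

$$\frac{n\bar H(t)-Y(t)}{1-\bar H(t)}\,Q(-\infty)=o_p(b).$$

A Taylor expansion of the conditional characteristic function now gives

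$$\mathbb E(e^{isT_n}\mid\mathcal G_n)=\exp\Big(-\frac{s^2V}{2B_n^2}\Big)\prod_{j\in\mathcal J}\cos\frac{sU_j^\circ}{B_n}+o_p(1).$$

By (16), the exponential equals $\prod_{W_j\le t}\cos(sv_j)+o_p(1)$. By (21), the Euclidean distance between $(|U_j^\circ|/B_n)_{\mathcal J}$ and $(|v_j|)_{\mathcal J}$ is $o_p(1)$. The corresponding products of cosines are characteristic functions of sums with fair signs, so they differ by at most $|s|$ times this distance. All other $v_j$ vanish, and (11) follows.

Taking expectations in (11) shows that $T_n\to N(0,1)$ in law if and only if $T_n^*\to N(0,1)$ in law. If $\max|v_j|\to0$ in probability, the product in (11) tends to $e^{-s^2/2}$. Conversely, every moment of $T_n^*$ is bounded in $n$, by Khintchine's inequality. So a standard normal limit forces

$$\mathbb E(T_n^*)^4=3-2\,\mathbb E\sum_jv_j^4+o(1)\to3,$$

and hence $\max|v_j|\to0$ in probability. The last assertion of (ii) follows from Lemma 3.1(i). $\square$

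For $0<\tau<1$, let $\hat c$ be the $(1-\tau)$-quantile of $|T_n^*|$ given the data. For the KM estimator it is computed without knowledge of $G$ or of any tail index.

**Corollary 3.1** *Under the assumptions of Theorem 3.2, for every $\varepsilon>0$,*

$$\liminf_nP(|T_n|\le\hat c+\varepsilon)\ge1-\tau\ge\limsup_nP(|T_n|\le\hat c-\varepsilon).$$

*If the conditional law of $T_n^*$ converges in distribution to an almost surely continuous random law, then the interval $\hat f_Z(0)\pm\hat c\,\|U\|/n$ covers $\theta_n$ with probability tending to $1-\tau$.*

**Proof of Corollary 3.1** Convolve the two conditional laws in (11) with $N(0,\varepsilon^2)$. By Fourier inversion and dominated convergence, the resulting densities differ uniformly by $o_p(1)$. Since $T_n^*$ has conditional variance at most one and $\varepsilon$ is arbitrary, the Lévy distance between the two laws is $o_p(1)$.

Let $c_n(\cdot)$ be the quantile function of $|T_n|$ given $\mathcal G_n$. For each small $\varepsilon'>0$, with probability tending to one,

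$$c_n(1-\tau-\varepsilon')-\varepsilon'\le\hat c\le c_n(1-\tau+\varepsilon')+\varepsilon'.$$

These bounds are $\mathcal G_n$-measurable, which gives the first claim. Under the continuity hypothesis, the Kolmogorov distance between the two laws and their largest atoms are also $o_p(1)$. The additive terms $\pm\varepsilon'$ can then be dropped, and the second claim follows. $\square$

We now make the criterion of Theorem 3.2 explicit. Let $\lambda_F=f/S$ and $\lambda_H=-\bar H'/\bar H$ be the hazard rates of $X$ and $W$, so that $\lambda_F(x)/\lambda_H(x)=P(\delta=1\mid W=x)$.

**Assumption 3.6** As $x\to\infty$, $\lambda_F(x)/\lambda_H(x)\to p\in(0,1]$ and $x\lambda_H(x)\to\infty$. Moreover $h=n^{-r+o(1)}$ with $r\ge0$, and $r=0$ in the supersmooth case.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let the $D_j$ be Bernoulli$(p)$ and the $\Theta_j$ uniform on $[0,2\pi]$, independent of each other and of the process. Put

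$$\Pi_j=\lim_{m\to\infty}m^p\prod_{l=j+1}^m\Big(1-\frac{D_l}l\Big),\qquad R_j^{\rm IP}=D_j\Gamma_j^{p-1}\cos\Theta_j,\qquad R_j^{\rm KM}=\frac{D_j\Pi_j}{j}\cos\Theta_j .$$

Taking logarithms shows that the limit exists almost surely and that

$$\ln\Pi_j=p\ln j+\sum_{l>j}\frac{p-D_l}l+O(1), \tag{22}$$

with a deterministic bound on the last term. Define $x_n$ by $n\bar H(x_n)=1$, and put $d_n=\bar L(x_n)S(x_n)$.

**Theorem 3.3** *Let the assumptions of Theorem 3.2 and Assumption 3.6 hold.*

*(i) If $2p+(2\alpha+1)r>1$, then $T_n\xrightarrow{d}N(0,1)$ for both estimators.*

*(ii) If $2p+(2\alpha+1)r<1$, then for each estimator*

$$\frac{\hat f_Z(0)-\theta_n}{d_n}\xrightarrow{d}\sum_{j\ge1}R_j,\qquad T_n\xrightarrow{d}\frac{\sum_jR_j}{(\sum_jR_j^2)^{1/2}} .$$

*The sum $\sum R_j^{\rm IP}$ is symmetric stable with index $1/(1-p)<2$. The sum $\sum R_j^{\rm KM}$ is nondegenerate and satisfies $P(|\sum R_j^{\rm KM}|>y)\le c_1\exp(-c_2y^{1/p})$ for some $c_1,c_2>0$, where $1/p>2$. Hence no deterministic centering and scaling gives either estimator a nondegenerate normal limit.*

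*In both cases, $\hat f_Z(0)\pm\hat c\,\|U\|/n$ covers $\theta_n$ with probability tending to $1-\tau$.*

**Proof of Theorem 3.3** As functions of $\bar H(x)\to0$, the quantity $S(x)$ is regularly varying with index $p$, and $x$ is slowly varying. Thus

$$S(x_n)=n^{-p+o(1)},\qquad x_n=n^{o(1)},\qquad \bar G(W^*)=n^{p-1+o_p(1)}.$$

We also have

$$\frac{\bar L^2(x_0)}{\sigma_n^2},\ \frac{\bar L^2(x_n)}{\sigma_n^2}=n^{-(2\alpha+1)r+o(1)},\qquad \int_{-\infty}^{x_0}\frac{L^2dF}{\bar G}\le\sigma_n^2n^{o(1)}. \tag{23}$$

In the ordinary smooth case this follows from $\sigma_n^2\sim\int L^2dx\asymp h^{-2\beta-1}$. In the supersmooth case it follows from $r=0$, from (8), and from the bounds $h^{1/2}\bar L(x_0)\lesssim\sigma_n\lesssim|q(1/h)|/h$. The lower bound comes from (8) and (12), and the upper bound from (3).

(i) By (23),

$$\max_j|U_j^{\rm IP}|\lesssim\sigma_nh^{-1/2}+\bar L(x_0)/\bar G(W^*)=o_p(\sqrt n\sigma_n).$$

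Now (17) and Theorem 3.2(ii) give the result.

(ii) Here $p<1/2$. Write $W_{[1]}\ge W_{[2]}\ge\cdots$ for the ordered observations, and index $\delta$ and $U$ accordingly. We first show that

$$\big(U_{[j]}/(nd_n)\big)_{j\ge1}\xrightarrow{d}(R_j)_{j\ge1} \tag{24}$$

in the space of square summable sequences, with $U_{[j]}=0$ for $j>n$.

Fix $0\le y_1<y_2$, and define $u<v\le\infty$ by $n\bar H(u)=y_2$ and $n\bar H(v)=y_1$. Then $n\int_u^vg\to p(y_2-y_1)$. For each integer $l\ne0$, the monotonicity of $g$ and (13) give

$$n\Big|\int_u^ve^{ilx/h}g(x)\,dx\Big|\lesssim nh\,g(u)\le\eta_ny_2\to0 .$$

Mark each point $n\bar H(W_j)$ with $\delta_j$. If $\delta_j=1$, mark it also with the phase $W_j/h+\arg\{\kappa_n(\ell+ix_n)^{-\alpha-1}\}$ modulo $2\pi$. We have shown that the mean measures of these marked points converge. Since the observations are i.i.d., the points converge to the Poisson process $(\Gamma_j)$ with marks $D_j$ and $\Theta_j$.

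Further, $W_{[j]}/x_n\to1$ and $S(W_{[j]})/S(x_n)\to\Gamma_j^p$ jointly in law. With (12), this proves finite-dimensional convergence in (24) for the IP estimator.

For the KM estimator use $Y(W_{[j]})=j$ and

$$\frac{\hat S(W_{[j]}-)}{S(x_n)}=A(W_{[m]}-)\,\frac{S(W_{[m]})}{S(x_n)}\prod_{l=j+1}^m\Big(1-\frac{\delta_{[l]}}l\Big),$$

which hold with probability tending to one for fixed $j<m$. Let $n\to\infty$ and then $m\to\infty$. The first factor tends to one by Lemma 3.1(i), and $\Gamma_m/m\to1$. So the ratio converges to $\Pi_j$, jointly with the marks.

To control the remaining coordinates, choose $p'\in(p,1/2)$. Potter's bounds [2] give $\bar L(x)S(x)\lesssim d_n\{n\bar H(x)\}^{p'}$ on $[x_0,x_n]$. Also $dF/\bar G\le S^2\bar H^{-2}\,d(-\bar H)$. By (23) and the hypothesis of (ii), for $m\ge1$,

$$\frac1{(nd_n)^2}\,\mathbb E\sum_{j:\ n\bar H(W_j)\ge m}(U_j^{\rm IP})^2\lesssim o(1)+\int_m^\infty y^{2p'-2}\,dy.$$

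The integral tends to zero as $m\to\infty$, and the number of omitted indices is binomial with mean $m$. Lemma 3.1(i) transfers the resulting bound in probability to the KM estimator. This proves (24).

For bounded continuous $\Psi$, Theorem 3.2(i) gives

$$\mathbb E\Big[e^{isT_n}\Psi\Big(\frac{\|U\|}{nd_n}\Big)\Big]=\mathbb E\Big[\Psi\Big(\frac{\|U\|}{nd_n}\Big)\prod_j\cos(sv_j)\Big]+o(1).$$

Given their absolute values, the nonzero $R_j$ have independent fair signs. Hence, by (24),

$$\Big(T_n,\frac{\|U\|}{nd_n}\Big)\xrightarrow{d}\Big(\frac{\sum_jR_j}{\|R\|},\|R\|\Big),$$

which yields both limits. The series $\sum R_j^{\rm IP}$ is LePage's representation of a symmetric stable law of index $1/(1-p)$ [11].

We turn to the tail of $\sum R_j^{\rm KM}$. By (22) and Hoeffding's maximal inequality, outside an event of probability at most $2e^{-2m}$ we have $\Pi_j\le c_3j^p$ for all $j\ge m$. Since $D_j\Pi_j/j=\Pi_j-\Pi_{j-1}$, it then follows that

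$$\sum_{j\le m}|R_j^{\rm KM}|\le\Pi_m\le c_3m^p,\qquad \sum_{j>m}\Pi_j^2/j^2\le c_4m^{2p-1}.$$

Conditionally on such a sequence $(D_j)$, Hoeffding's inequality bounds the probability that $|\sum_{j>m}R_j^{\rm KM}|>m^p$ by $2e^{-m/(2c_4)}$. Taking $m$ of order $y^{1/p}$ proves the tail bound.

Infinitely many $R_j$ are nonzero almost surely. By Lévy's theorem on series of independent discrete variables, the law of $\sum R_j$ given $(|R_j|)_j$ is almost surely continuous. Thus both limits are nondegenerate and non-normal, and the convergence of types theorem excludes a normal limit under any other normalization.

Finally, this continuity and (24) verify the hypothesis of Corollary 3.1 in case (ii). In case (i) the conditional law of $T_n^*$ tends to $N(0,1)$. The coverage statement follows. $\square$

**Remark** In all three theorems $\sqrt n\sigma_n/\|U\|=O_p(1)$. Hence $\theta_n$ can be replaced by $f_Z(0)$ whenever the bias is $o(\sigma_n/\sqrt n)$. Case II does not cover Cauchy errors or censoring laws that violate (10). Theorem 3.3 does not decide the cases $p=0$ and $2p+(2\alpha+1)r=1$, although Theorem 3.2 and Corollary 3.1 apply to them.

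## 4 Examples

Let $Z$ and $C$ be exponential with rates $1$ and $\lambda$, and let $z>0$. Take $\varphi_K(t)=(1-t^2)_+^\alpha$. With $\alpha=s+3$, this kernel satisfies Assumptions 3.2 and 3.3 of [21], where $s$ is their smoothness parameter. Here

$$f(x)=e^{-x}\int_{-\infty}^xe^uf_E(u)\,du.$$

For both error laws below, $-f'/f\to1$ and $\mu\to1+\lambda$. So Assumptions 3.4–3.6 hold, with $p=1/(1+\lambda)$. If $\lambda>1$, then (12) shows that $\hat f_Z^{\rm IP}(z)$ has infinite variance for all large $n$.

**Example 1** *Normal error, with $h=a(\ln n)^{-1/2}$ and $a>0$.* Here $r=0$. Both estimators are asymptotically normal if $\lambda<1$. If $\lambda>1$, neither is asymptotically normal, whatever the value of $\alpha$. The IP estimator then has a stable limit of index $1+1/\lambda$, while the KM estimator has a limit with tails thinner than those of any normal law. Theorem 3.2 of [21] therefore fails for $\lambda>1$, and no change of normalization repairs it.

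**Example 2** *Double exponential error of scale less than one, with $h=n^{-r}$ and $0<r<1$.* The studentized estimators are asymptotically standard normal if

$$\frac2{1+\lambda}+(2\alpha+1)r>1 .$$

This range includes values $\lambda>1$, where the IP variance is infinite, and it includes every $\lambda$ once $(2\alpha+1)r\ge1$. If the inequality is strictly reversed, Theorem 3.3(ii) applies and gives a counterexample to Theorem 3.1 of [21].

In both examples, and on both sides of the threshold, the interval of Corollary 3.1 has asymptotic coverage exactly $1-\tau$ for $\theta_n$.
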